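# HOW MUCH ℓ-STABILITY DO SECOND-ORDER CONDITIONS NEED?

Claude

*Autonomous unpublished manuscript*

The ℓ-stability of a vector function is a family of scalar inequalities, one for each linear functional and each direction. For constrained vector problems with continuous data $(f,g):\mathbb R^n\to\mathbb R^k$, $n\ge2$, we find all subfamilies under which the second-order sufficient conditions in terms of Dini derivatives remain valid. The smallest ones consist of exactly $\lceil k(n+1)/2\rceil$ inequalities. If the second-order difference quotients are assumed bounded along each ray, the exact number is $n+k-1$. Since $kn$ inequalities are needed to force the Lipschitz property, the conditions extend to non-Lipschitz data.

*Key words:* vector optimization, ℓ-stable functions, second-order conditions, Korn's inequality.

## 1. Introduction

Let $C\subset\mathbb R^m$ and $K\subset\mathbb R^p$ be pointed closed convex cones, $m,p\ge1$. Consider the problem

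$$\min{}_C\, f(x),\qquad g(x)\in-K, \tag{1}$$

with data $\Phi=(f,g):\mathbb R^n\to\mathbb R^k$, $k=m+p$. Ginchev, Guerraggio and Rocca [10] gave second-order sufficient conditions for (1) with $C^{1,1}$ data. These use the second-order Dini derivative, which is computed along rays. Ginchev [8] carried the ℓ-stability of Bednařík and Pastor [2] over to vector functions and extended the conditions to ℓ-stable data; see also [4], [7], [9]. In all these results the data are Lipschitz near the reference point. Ivanov [11] admits arbitrary data, but uses Hadamard derivatives, which in general cannot be computed along rays. Pastor [12] relates this approach to ℓ-stability.

The definition in [8] imposes an inequality on the lower derivative of $\langle\zeta,\Phi\rangle$ in the direction $u$, for every unit $\zeta$ in a polar cone and every unit $u$. We ask which of these inequalities the optimality conditions need. For a scalar function nothing is gained by discarding some of them. For vector functions the answer is different, because the direction may depend on the functional.

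For continuous data and $n\ge2$, Theorems 4 and 5 show that a set of pairs $(\zeta,u)$ suffices exactly when no nonzero quadratic map has all the tested derivatives identically zero. The criterion does not depend on $C$ and $K$. The same theorems give an exact criterion for data whose second-order quotients are bounded along each ray. Theorem 3 finds the least number of pairs in both cases. In Example 2 the conditions are applied to a problem in which no nontrivial linear combination of the objective and the constraint is Lipschitz near the solution.

The analytic tools come from the theory of Korn's inequality. The use of the Nullstellensatz in Lemma 1 is due to Smith [15]. Logarithmic moduli of continuity and the failure of sup-norm estimates are familiar in that setting [13], [6]. The count $n+k-1$ rests on a splitting argument known from phase retrieval [1]. For $k=n$ it agrees with the number of measurements needed in Korn's second inequality, found by Cassese [5] in answer to a question of Chipot. To our knowledge, the two criteria for (1) and the exact count $\lceil k(n+1)/2\rceil$ are new.

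## 2. Basic notions and Σ-stable functions

All spaces are Euclidean, and $S_n$ is the unit sphere of $\mathbb R^n$. For a closed convex cone $M$ put $M'=\{\zeta\mid\langle\zeta,y\rangle\ge0\ \ \forall y\in M\}$, and let $\Gamma_{M'}$ be the set of unit vectors of $M'$. If $M$ is pointed, then $\operatorname{int}M'\ne\emptyset$. For $\Phi:\mathbb R^n\to\mathbb R^k$ write

$$\Phi_\zeta=\langle\zeta,\Phi\rangle,\qquad \Phi^\ell_\zeta(y,u)=\liminf_{t\to0^+}\frac{\Phi_\zeta(y+tu)-\Phi_\zeta(y)}t .$$

**Definition 1.** *Let $\Sigma\subset S_k\times S_n$. The function $\Phi$ is $\Sigma$-stable at $x$ if there are $\kappa>0$ and a neighbourhood $U$ of $x$ such that $\Phi$ is continuous on $U$, the derivatives below are finite, and*

$$|\Phi^\ell_\zeta(y,u)-\Phi^\ell_\zeta(x,u)|\le\kappa\|y-x\|,\qquad\forall(\zeta,u)\in\Sigma,\quad\forall y\in U. \tag{2}$$

For $\Sigma=\Gamma_{M'}\times S_n$ with $M$ pointed, this is the ℓ-stability of [8]. In that case continuity is automatic [3], [8]. For general $\Sigma$ it is an assumption.

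**Definition 2.** *Let $\Sigma^\perp$ be the space of linear maps $A:\mathbb R^n\to\mathbb R^k$ with $\langle\zeta,Au\rangle=0$ for all $(\zeta,u)\in\Sigma$. We call $\Sigma$*

- *complete, if $\Sigma^\perp=\{0\}$;*
- *rigid, if $B=0$ is the only symmetric bilinear map $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^k$ satisfying*
$$\langle\zeta,B(u,v)\rangle=0,\qquad\forall(\zeta,u)\in\Sigma,\quad\forall v\in\mathbb R^n; \tag{3}$$
- *elliptic, if there are no nonzero $a\in\mathbb R^k$, $b\in\mathbb R^n$ with $\langle\zeta,a\rangle\langle u,b\rangle=0$ for all $(\zeta,u)\in\Sigma$.*

In the language of [16], rigidity means that the first prolongation of $\Sigma^\perp$ vanishes. A complete set is rigid, since (3) says that $B(\cdot,v)\in\Sigma^\perp$. A rigid set is elliptic, as $B(u,v)=\langle u,b\rangle\langle v,b\rangle a$ shows. The three notions coincide for $k=1$ and for product sets $\Sigma$. Each depends only on $\Sigma^\perp$, and every $\Sigma$ has a finite subset with the same $\Sigma^\perp$.

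**Lemma 1.** *Let $\Sigma$ be elliptic and let $\Phi$ be $\Sigma$-stable at $0$. There are $c,\delta>0$ and functions $\Phi_r(y)$, smooth in $(r,y)$ for $0<r\le\delta$ and $\|y\|\le\delta$, such that $\Phi_r(y)\to\Phi(y)$ as $r\to0^+$ and*

$$\|\partial_r\Phi_r^{(\nu)}(y)\|\le c\,(\|y\|+r)\,r^{-\nu},\qquad\nu=0,1,2,3. \tag{4}$$

*Here $\Phi_r^{(\nu)}$ is the derivative of order $\nu$ in $y$. If $\Sigma$ is rigid, then also*

$$\|\Phi_r''(y)\|\le c\qquad\text{for }\|y\|\le r\le\delta. \tag{5}$$

**Proof.** We may assume that $\Sigma=\{(\zeta^i,u^i)\}_{i=1}^N$ and that $U$ is an open ball. For a test function $\omega$ put $\omega_r(y)=r^{-n}\omega(y/r)$.

*Step 1.* We use Dini's theorem [14]: if the lower right derivative of a continuous function on an interval lies between two constants, then so do all its difference quotients. Thus $\Phi_{\zeta^i}$ is uniformly Lipschitz on the segments in $U$ parallel to $u^i$. By Fubini's theorem, its distributional derivative in the direction $u^i$ is the bounded Borel function $\Phi^\ell_{\zeta^i}(\cdot,u^i)$.

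If $\int\omega=1$, then (2) gives

$$\langle\zeta^i,(\Phi*\omega_r)'(0)u^i\rangle\to\Phi^\ell_{\zeta^i}(0,u^i)\qquad(r\to0^+).$$

The linear map $A\mapsto(\langle\zeta^i,Au^i\rangle)_{i=1}^N$ has closed range. Hence some linear $T_0$ satisfies $\langle\zeta^i,T_0u^i\rangle=\Phi^\ell_{\zeta^i}(0,u^i)$ for all $i$. Subtracting $T_0$ from $\Phi$ does not affect the assertion, so we may assume that

$$h_i:=\partial_{u^i}\Phi_{\zeta^i}\quad\text{satisfies}\quad|h_i(y)|\le\kappa\|y\|\ \text{ a.e. in }U. \tag{6}$$

*Step 2.* We claim that for some $s\ge2$ each distributional derivative of order $s$ of each component of $\Phi$ is a linear combination, with constant coefficients, of derivatives of order $s-1$ of the $h_i$.

If $\Sigma$ is rigid, we can take $s=2$. Indeed, the functionals $B\mapsto\langle\zeta^i,B(u^i,v)\rangle$ then span the dual of the space of symmetric bilinear maps, and we apply this to $B=\Phi''$.

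In general, let $E(b)$ be the $N\times k$ matrix with rows $\langle u^i,b\rangle\zeta^i$, the scalar product being extended bilinearly to complex vectors. Suppose that $E(b)a=0$ with nonzero complex $a,b$. For each $i$, either $\langle u^i,b\rangle=0$ or $\langle\zeta^i,a\rangle=0$. Replacing each of $a,b$ by a nonzero real or imaginary part contradicts ellipticity.

So the $k\times k$ minors of $E(b)$ have no common complex zero other than $0$. By the Nullstellensatz, the ideal they generate contains all monomials $b^\beta$ of some degree $s\ge2$. By Cramer's rule, $b^\beta I_k=L_\beta(b)E(b)$ with polynomial matrices $L_\beta$. Taking real parts and homogeneous components, we may assume that $L_\beta$ is real and homogeneous of degree $s-1$. Substituting $\nabla$ for $b$ proves the claim.

*Step 3.* Choose $\eta^0\in C_c^\infty(\mathbb R)$ with integral $1$ and with vanishing moments of orders $1,\dots,s-1$. Put $\eta(y)=\prod_j\eta^0(y_j)$ and $\Phi_r=\Phi*\eta_r$. For small $\delta$ these convolutions involve only points of $U$.

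The moments of $(t\eta^0(t))'$ of orders $0,\dots,s-1$ vanish, so this function is the $s$-th derivative of a test function. Hence $-\operatorname{div}(y\eta(y))=\sum_j\partial_j^s\chi^j$ with test functions $\chi^j$, and

$$\partial_r\Phi_r=r^{s-1}\sum_j(\partial_j^s\Phi)*\chi^j_r .$$

Apply Step 2 and move $s-1$ derivatives onto the kernels. Each component of $\partial_r\Phi_r$ becomes a finite sum of terms $h_i*\omega_r$, with test functions $\omega$ independent of $r$. Differentiating $\nu$ times in $y$ and using (6), we get (4).

If $s=2$, the entries of $\Phi_r''$ are likewise finite sums of terms $r^{-1}h_i*\omega_r$. This gives (5). □

**Theorem 1.** (a) *All functions $\Sigma$-stable at $x$ are Fréchet differentiable at $x$ if and only if $\Sigma$ is elliptic.*

(b) *If $\Sigma$ is complete, all these functions are ℓ-stable at $x$. Otherwise, one of them is not Lipschitz in any neighbourhood of $x$.*

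**Proof.** Take $x=0$. From now on $c$ may change from line to line.

(a) If $a,b$ violate ellipticity, then $\Phi(y)=|\langle b,y\rangle|\,a$ has all the tested derivatives equal to zero and is not differentiable at $0$.

Let $\Sigma$ be elliptic. Integrating (4) over $(0,r)$ with $\nu=0,1$, we see that $T=\lim_{r\to0^+}\Phi_r'(0)$ exists and

$$\|\Phi(y)-\Phi_r(y)\|\le cr(\|y\|+r),\qquad\|\Phi_r'(0)-T\|\le cr. \tag{7}$$

Integrating over $(r,\delta)$ with $\nu=2,3$ gives

$$\Phi_r''(0)=O(\ln(1/r)),\qquad\|\Phi_r'''(y)\|\le c/r\quad\text{for }\|y\|\le r. \tag{8}$$

Taylor's formula for $\Phi_r$ now yields, uniformly for $\|u\|\le1$,

$$\Phi(ru)-\Phi(0)-rTu=\tfrac12r^2\Phi_r''(0)(u,u)+O(r^2). \tag{9}$$

The right-hand side is $o(r)$, so $\Phi'(0)=T$.

(b) If $\Sigma$ is complete, all first partial derivatives of the components of $\Phi-T_0$ are linear combinations of the functions in (6). So $\Phi-T_0$ is Lipschitz with constant $cr$ on the ball $\|y\|\le r$, for every small $r$. It follows that $|\Phi^\ell_\zeta(y,u)-\langle\zeta,T_0u\rangle|\le c\|y\|$ near $0$ for all unit $\zeta,u$, which gives ℓ-stability. The remaining assertion is shown by the next example. □

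**Example 1.** Let $A\in\Sigma^\perp$ with operator norm $\|A\|=1$. Put $r_j=4^{-j}$ and $y^j=(2r_j,0,\dots,0)$. The closed balls with centres $y^j$ and radii $r_j$ are disjoint, and $\|y\|\ge r_j$ on the $j$-th ball. Define

$$\Psi(y)=r_j\ln\frac{r_j}{\|y-y^j\|}\;A(y-y^j)\qquad\text{if }0<\|y-y^j\|\le r_j,$$

and $\Psi=0$ elsewhere. Then $\Psi$ is continuous and $\|\Psi(y)\|\le\frac12\|y\|^2$.

For $(\zeta,u)\in\Sigma$ the factor $\langle\zeta,A(y-y^j)\rangle$ is constant on lines parallel to $u$, and it vanishes on the one through $y^j$. So only the logarithm is differentiated, and $|\Psi^\ell_\zeta(y,u)|\le r_j\le\|y\|$ on the $j$-th ball. Thus $\Psi$ is $\Sigma$-stable at $0$. On the other hand,

$$\Psi(y^j+\rho b)-\Psi(y^j)=r_j\,\rho\ln(r_j/\rho)\,Ab\qquad(b\in S_n,\ 0<\rho<r_j), \tag{10}$$

so $\Psi$ is not Lipschitz near any $y^j$.

**Definition 3.** *For $\Phi$ Fréchet differentiable at $x$, put*

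$$\Delta_t(u)=\frac2{t^2}\big(\Phi(x+tu)-\Phi(x)-t\,\Phi'(x)u\big).$$

*As in [8], [10], the second-order Dini derivative $\Phi''_u(x)$ is the set of cluster points of $\Delta_t(u)$ in $\mathbb R^k$ as $t\to0^+$. We say that $\Phi$ has bounded quotients at $x$ if $\limsup_{t\to0^+}\|\Delta_t(u)\|<\infty$ for each $u$. No uniformity in $u$ is required.*

The next theorem replaces Theorem 3 of [8].

**Theorem 2.** *Let $\Phi$ be $\Sigma$-stable at $x$. Suppose that $\Sigma$ is rigid, or that $\Sigma$ is elliptic and $\Phi$ has bounded quotients at $x$. Then there are $\alpha,\delta>0$ such that*

$$\|\Delta_t(u)-\Delta_t(v)\|\le\alpha\,(\|u\|+\|v\|)\,\|u-v\|\left(1+\ln\frac{\|u\|+\|v\|}{\|u-v\|}\right) \tag{11}$$

*whenever $u\ne v$ and $0<t(\|u\|+\|v\|)\le\delta$. In particular, each $\Phi''_u(x)$ is nonempty and compact.*

**Proof.** Take $x=0$ and $T=\Phi'(0)$. Estimate (5) holds under the second hypothesis too. Indeed, by (9), $\Phi_r''(0)(u,u)$ is then bounded in $r$ for each $u$. By polarization $\Phi_r''(0)$ is bounded, and the second estimate in (8) gives (5).

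Put $R=t(\|u\|+\|v\|)$ and $\rho=t\|u-v\|\le R$, and let $\|y\|\le R$. By (5) and (7), $\|\Phi_R'(y)-T\|\le cR$. Integrating (4) with $\nu=1$ over $(\rho,R)$, we get

$$\|\Phi_\rho'(y)-T\|\le cR\,(1+\ln(R/\rho)).$$

Also $\|\Phi(y)-\Phi_\rho(y)\|\le cR\rho$ by (7). The mean value inequality for $\Phi_\rho-T$ on the segment $[tu,tv]$ therefore gives

$$\|\Phi(tu)-\Phi(tv)-tT(u-v)\|\le cR\rho\,(1+\ln(R/\rho)).$$

Multiplying by $2/t^2$, we obtain (11). Taking $v=0$ gives $\|\Delta_t(u)\|\le\alpha\|u\|^2$, whence the last assertion. □

By (10), if $\Sigma$ is not complete, the logarithm in (11) cannot be replaced by a function of slower growth.

## 3. The least number of inequalities

**Theorem 3.** *Let $k\ge2$ and $n\ge1$. The least cardinalities of an elliptic, a rigid and a complete subset of $S_k\times S_n$ are, respectively,*

$$n+k-1,\qquad\left\lceil\frac{k(n+1)}2\right\rceil,\qquad kn .$$

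*For $N=\lceil k(n+1)/2\rceil$, the rigid $N$-tuples form an open dense subset of $(S_k\times S_n)^N$. All three minima are attained within $\Gamma_{M'}\times S_n$, for any pointed closed convex cone $M\subset\mathbb R^k$.*

**Proof.** Multiplying $\zeta$ or $u$ by a nonzero number does not change $\Sigma^\perp$, so we ignore normalization.

Completeness means that the tensors $\zeta\otimes u$ span a space of dimension $kn$. This needs $kn$ pairs, and the product of two bases achieves it.

A set of at most $n+k-2$ pairs splits into two groups with at most $k-1$ and at most $n-1$ members. Choose $a\ne0$ orthogonal to the $\zeta$'s of the first group and $b\neq0$ orthogonal to the $u$'s of the second. These violate ellipticity. Conversely, take $n+k-1$ pairs in which any $k$ of the $\zeta$'s and any $n$ of the $u$'s are linearly independent. For nonzero $a,b$, at most $(k-1)+(n-1)$ of the products $\langle\zeta,a\rangle\langle u,b\rangle$ vanish, so this set is elliptic. In both constructions the $\zeta$'s can be taken in $\operatorname{int}M'$.

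We turn to rigidity. The symmetric bilinear maps form a space of dimension $kn(n+1)/2$, and each pair contributes $n$ equations to (3). This gives the lower bound.

Rigid sets for $\mathbb R^{k_1}$ and $\mathbb R^{k_2}$, with their functionals extended by zero, together form a rigid set for $\mathbb R^{k_1+k_2}$. Every $k\ge2$ is a sum of twos and at most one three. So it suffices to attain the bound for $k=2$ and $k=3$.

*The case $k=2$.* Take a basis $u^1,\dots,u^n$, put $u^0=-u^1-\dots-u^n$, and choose pairwise independent $\zeta^0,\dots,\zeta^n\in\mathbb R^2$. Let $B$ satisfy (3) for the $n+1$ pairs $(\zeta^i,u^i)$. For $i\ne j$ the vector $B(u^i,u^j)$ is orthogonal to $\zeta^i$ and $\zeta^j$, so it is zero. Then $B(u^i,u^i)=-\sum_{j\ne i}B(u^i,u^j)=0$, and $B=0$.

*The case $k=3$.* We construct the pairs over $\mathbb R^{n+1}$ and then pass to a quotient. Write $n+1=2q+\epsilon$ with $\epsilon\in\{0,1\}$, and

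$$\mathbb R^{n+1}=W_0\oplus W_1\oplus\dots\oplus W_q,\qquad\dim W_0=\epsilon,\quad\dim W_\alpha=2\ \ (\alpha\ge1).$$

For $\alpha\ge1$ choose pairwise independent $u^{\alpha1},u^{\alpha2},u^{\alpha3}\in W_\alpha$ with zero sum, and a basis $\zeta^{\alpha1},\zeta^{\alpha2},\zeta^{\alpha3}$ of $\mathbb R^3$. For $1\le\alpha<\beta$ define the transition matrix by $\zeta^{\beta j}=\sum_i\mu_{ji}\zeta^{\alpha i}$. We require that

$$\mu_{ji}\ne0\ \text{ for all }i,j,\qquad\det\,(1/\mu_{ji})_{i,j}\ne0. \tag{12}$$

The matrix with $2$ on the diagonal and $1$ elsewhere is invertible and satisfies (12). Hence the invertible matrices satisfying (12) form the complement of a proper algebraic set. The bases can therefore be chosen one after another, each avoiding finitely many proper algebraic sets.

Take the $3q$ pairs $(\zeta^{\alpha i},u^{\alpha i})$. If $\epsilon=1$, choose $u^0$ spanning $W_0$ and $a\in\mathbb R^3$ orthogonal to none of the $\zeta^{\alpha i}$. Then add the pairs $(\zeta^{01},u^0)$ and $(\zeta^{02},u^0)$, where $\zeta^{01},\zeta^{02}$ span $a^\perp$. The total number is $3q+2\epsilon=\lceil3(n+1)/2\rceil$.

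Let $B$ be a symmetric bilinear map on $\mathbb R^{n+1}$ satisfying (3) for these pairs. We claim that

$$B(W_\alpha,W_\beta)=0\qquad\text{for }\alpha\ne\beta. \tag{13}$$

Let $1\le\alpha<\beta$. Fix coordinates in $W_\alpha$ and put $l_i(w)=\det(u^{\alpha i},w)$. Up to a factor, $l_1+l_2+l_3=0$ is the only linear relation among these forms. By (3), there are linear forms $b_i$ on $W_\beta$ with

$$\langle\zeta^{\alpha i},B(w,w')\rangle=l_i(w)\,b_i(w')\qquad(w\in W_\alpha,\ w'\in W_\beta).$$

The pair $(\zeta^{\beta j},u^{\beta j})$ gives $\sum_i\mu_{ji}b_i(u^{\beta j})\,l_i=0$. Thus $\mu_{ji}b_i(u^{\beta j})=c_j$ does not depend on $i$. Since $\sum_ju^{\beta j}=0$, we get $\sum_jc_j/\mu_{ji}=0$ for each $i$. By (12) all $c_j$ vanish, and so do all $b_i$.

If $\epsilon=1$, then $B(u^0,w)=b(w)a$ with a linear form $b$. The equations $\langle\zeta^{\beta j},a\rangle\,b(u^{\beta j})=0$ show that $b=0$ on $W_\beta$ for $\beta\ge1$. This proves (13).

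For $\alpha\ge1$ choose $v^\alpha\in W_\alpha$ linearly independent of each $u^{\alpha i}$. Put $v^0=u^0$ if $\epsilon=1$, put $v^0=0$ otherwise, and let $v=v^0+\dots+v^q$. Suppose in addition that $B(v,\cdot)=0$. By (13), $B(v^\alpha,W_\alpha)=0$ for every $\alpha$. In particular, $B$ vanishes on $W_0\times W_0$. For $\alpha\ge1$, the scalar form $\langle\zeta^{\alpha i},B\rangle$ on the plane $W_\alpha$ has both $u^{\alpha i}$ and $v^\alpha$ in its kernel, so it vanishes. Hence $B=0$.

The symmetric bilinear maps on $\mathbb R^{n+1}/\mathbb Rv\cong\mathbb R^n$ correspond exactly to those on $\mathbb R^{n+1}$ with $B(v,\cdot)=0$. So the images of our pairs in this quotient form a rigid set.

Finally, an $N$-tuple is rigid if and only if some maximal minor of the linear system (3) is nonzero. These minors are polynomials in the pairs, and we have shown that one of them is not identically zero. Hence the rigid $N$-tuples form an open dense set, and some of them have all their $\zeta$'s in $\operatorname{int}M'$. □

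## 4. Optimality conditions

We use the oriented distance $D(y,-C)=\max_{\xi\in\Gamma_{C'}}\langle\xi,y\rangle$. A feasible point $x^0$ is an *i-minimizer of order two* for (1) if, for some $c>0$,

$$D(f(x)-f(x^0),-C)\ge c\|x-x^0\|^2$$

for all feasible $x$ near $x^0$.

Let $\Phi=(f,g)$ be Fréchet differentiable at a feasible point $x^0$. Denote by $K[-g(x^0)]$ the polar of $\{\eta\in K'\mid\langle\eta,g(x^0)\rangle=0\}$, and put

$$P=C\times K[-g(x^0)],\qquad\Lambda=\{\lambda\in P'\setminus\{0\}\mid\langle\lambda,\Phi'(x^0)v\rangle=0\ \ \forall v\in\mathbb R^n\}.$$

We write the sufficient condition of [10], [8] in the following form.

> $\mathbb S$: for every $u\ne0$ with $\Phi'(x^0)u\in-P$ and every $y\in\Phi''_u(x^0)$, there is $\lambda\in\Lambda$ with $\langle\lambda,y\rangle>0$.

In [8] the multiplier equation is printed for $v=u$ only, but the proof there uses it in neighbouring directions, so we state it for all $v$. That paper also requires $\Phi'(x^0)u\notin-\operatorname{int}P$. This is not needed in Theorem 4, and it holds in the examples of Theorem 5, where $\Lambda\ne\emptyset$.

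**Theorem 4** (Sufficient conditions)**.** *Let $x^0$ be feasible for (1) and let $\Phi=(f,g)$ be $\Sigma$-stable at $x^0$. Suppose that $\Sigma$ is rigid, or that $\Sigma$ is elliptic and $\Phi$ has bounded quotients at $x^0$. If $\mathbb S$ holds, then $x^0$ is an i-minimizer of order two.*

**Proof.** With Theorems 1 and 2 available, we can follow [10], [8]. If the conclusion fails, there are feasible points $x^j=x^0+t_ju^j$ with $t_j\to0^+$, $\|u^j\|=1$, $u^j\to u$ and

$$D(f(x^j)-f(x^0),-C)\le\varepsilon_jt_j^2,\qquad\varepsilon_j\to0^+.$$

For every $\lambda=(\xi,\eta)\in P'$ it follows that

$$\langle\lambda,\Phi(x^j)-\Phi(x^0)\rangle\le\|\xi\|\,\varepsilon_jt_j^2. \tag{14}$$

Dividing by $t_j$ and passing to the limit, we get $\Phi'(x^0)u\in-P$.

By Theorem 2, along a subsequence $\Delta_{t_j}(u)\to y\in\Phi''_u(x^0)$. By (11), also $\Delta_{t_j}(u^j)\to y$. For $\lambda\in\Lambda$, inequality (14) reads $\langle\lambda,\Delta_{t_j}(u^j)\rangle\le2\|\xi\|\varepsilon_j$. Thus $\langle\lambda,y\rangle\le0$ for all $\lambda\in\Lambda$, contrary to $\mathbb S$. □

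**Example 2.** Let $n=2$, $m=p=1$ and $C=K=\mathbb R_+$. Let $\Sigma$ consist of the three pairs $(u,u)$ with $u=(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$. This set is rigid by the case $k=2$ above, and $\Sigma^\perp$ contains the rotation $A$ through $\pi/2$. With the corresponding function $\Psi=(\Psi_1,\Psi_2)$ of Example 1, put

$$f(x)=x_2+x_1^2+\Psi_1(x),\qquad g(x)=-x_2+\Psi_2(x).$$

These data are $\Sigma$-stable at $x^0=0$. The directions to be checked are $u=(u_1,0)$, and $\lambda=(1,1)\in\Lambda$. Since $\|\Psi(x)\|\le\frac12\|x\|^2$, we have $\langle\lambda,\Delta_t(u)\rangle\ge(2-\sqrt2)u_1^2$. So $0$ is an i-minimizer of order two.

As $A$ is invertible, (10) shows that no combination $\xi f+\eta g$ with $(\xi,\eta)\ne0$ is Lipschitz near $0$. The results for ℓ-stable data therefore apply neither to this problem nor to any of its Lagrangians.

For $n\ge2$ the assumptions on $\Sigma$ in Theorem 4 cannot be weakened, whatever the cones are.

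**Theorem 5** (Converse)**.** *Let $n\ge2$, and let the pointed closed convex cones $C$ and $K$ be given.*

(a) *If $\Sigma$ is not rigid, there are $C^1$ data, $\Sigma$-stable at the feasible point $x^0=0$, for which $\mathbb S$ holds but $x^0$ is not an i-minimizer of order two.*

(b) *If $\Sigma$ is not elliptic, the same happens for some Fréchet differentiable $\Sigma$-stable data such that $\lim_{t\to0^+}\Delta_t(u)$ exists in $\mathbb R^k$ for every $u$.*

*If $\operatorname{int}C\ne\emptyset$, then in both cases the data can be chosen so that $x^0$ is not even locally weakly efficient.*

**Proof.** It suffices to define $\Phi$ near $0$. We shall have $\Phi(0)=0$, so $P=C\times K$ is pointed. Fix $d=(d^0,0)$ with $d^0\in C$, taking $d^0\in\operatorname{int}C$ if possible. The assertions on non-minimality follow once we arrange that

$$\Phi(x)\in-\|x\|^2d-P\quad\text{at points }x\ne0\text{ arbitrarily close to }0. \tag{15}$$

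(a) Let $B\ne0$ satisfy (3), and put $Q(x)=B(x,x)$. Choose a unit vector $u^0$ with $a:=Q(u^0)\ne0$. Let $\Pi$ be the orthogonal projection onto $(u^0)^\perp$, and let $\theta(t)=\ln(1/t)$. For $\lambda\in P'\setminus\{0\}$, to be specified below, define $G(0)=0$ and

$$G(x)=\theta(\|x\|)\,Q(x)+\beta\|\Pi x\|^2\lambda .$$

The unit zeros of $Q$ form a compact set not containing $\pm u^0$. So we can take $\beta$ so large that

$$\beta\|\Pi u\|^2\|\lambda\|^2>\|u\|^2\langle\lambda,d\rangle\qquad\text{whenever }Q(u)=0,\ u\ne0. \tag{16}$$

The function $G$ is $C^1$ and $G'(0)=0$. It is $\Sigma$-stable at $0$, because for $(\zeta,u)\in\Sigma$ equation (3) gives

$$\partial_u\langle\zeta,\theta(\|x\|)Q(x)\rangle=-\langle\zeta,Q(x)\rangle\frac{\langle x,u\rangle}{\|x\|^2}=O(\|x\|),$$

uniformly in $(\zeta,u)$.

*Case 1: no element of $P'\setminus\{0\}$ is orthogonal to $a$.* The set $P'\setminus\{0\}$ is connected, since $k\ge2$ and $\operatorname{int}P'\ne\emptyset$. So $\langle\cdot,a\rangle$ has constant sign on it. Replacing $B$ by $-B$ if necessary, we get $a\in-P$. Take any $\lambda\in P'\setminus\{0\}$ and put $\Phi(x)=G(x)-\|x\|^2d$. Then (15) holds at $x=tu^0$, $0<t<1$.

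*Case 2: some $\lambda\in P'\setminus\{0\}$ is orthogonal to $a$.* Use this $\lambda$. Choose a unit vector $w\perp u^0$, and for small $t>0$ put $\tau=t\theta(t)$ and $\gamma(t)=t(u^0+\tau w)$. Define $\varepsilon(t)=0$ for $t\le0$, and for $t>0$ let

$$\begin{aligned}\varepsilon(t)&=G(\gamma(t))-\langle\gamma(t),w\rangle a\\&=t^2\Big[\theta(t)\big(Q(u^0+\tau w)-a\big)-\tfrac12\ln(1+\tau^2)\,Q(u^0+\tau w)+\beta\tau^2\lambda\Big].\end{aligned}$$

Then $\varepsilon(t)=O(t^3\theta(t)^2)$ and $\varepsilon'(t)=O(t^2\theta(t)^2)$ as $t\to0^+$. Hence

$$\Phi(x)=G(x)-\langle x,w\rangle a-\varepsilon(\langle x,u^0\rangle)-\|x\|^2d$$

is $C^1$ and $\Sigma$-stable at $0$. Moreover, $\Phi(\gamma(t))=-\|\gamma(t)\|^2d$, which gives (15).

In both cases $\lambda\in\Lambda$, and for $u\ne0$

$$\Delta_t(u)=2\theta(t\|u\|)Q(u)+2\beta\|\Pi u\|^2\lambda-2\|u\|^2d+o(1).$$

If $Q(u)\ne0$, then $\Phi''_u(0)$ is empty. If $Q(u)=0$, it consists of one point $y$, and $\langle\lambda,y\rangle>0$ by (16). Thus $\mathbb S$ holds.

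(b) Let $a,b$ violate ellipticity. Since $P$ is pointed, we may change the sign of $a$ so that $a\notin P$. Choose $\lambda\in P'$ with $\langle\lambda,a\rangle<0$, and then $\beta>0$ with $\langle\lambda,d+\beta a\rangle<0$. Take $\chi\in C^\infty(\mathbb R)$ with compact support in $(0,2)$ and $\chi(1)=1$. Put $h(0)=0$ and

$$h(x)=\|x\|^2\chi(\sigma),\quad\sigma=\frac{\langle b,x\rangle}{\|x\|^2},\qquad\Phi(x)=\beta h(x)\,a-\|x\|^2(d+\beta a).$$

The function $\Phi$ is smooth away from $0$, and $\Phi'(0)=0$. For $(\zeta,u)\in\Sigma$, either $\langle\zeta,a\rangle=0$, or $\langle u,b\rangle=0$ and then

$$\partial_uh(x)=2\langle x,u\rangle\big(\chi(\sigma)-\sigma\chi'(\sigma)\big)=O(\|x\|).$$

So $\Phi$ is $\Sigma$-stable at $0$.

On each ray $h$ vanishes near the origin. Hence $\Delta_t(u)=-2\|u\|^2(d+\beta a)$ for small $t$, and $\mathbb S$ holds with the multiplier $\lambda$. On the sphere $\langle b,x\rangle=\|x\|^2$, which passes through $0$, we have $\Phi(x)=-\|x\|^2d$. Since $n\ge2$, this gives (15). □

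Theorems 3, 4 and 5 together answer the question in the title.

**Corollary.** *Let $n\ge2$ and $k=m+p$, and fix $C$ and $K$. Consider data that are $\Sigma$-stable and Fréchet differentiable at a feasible point $x^0$.*

(a) *Condition $\mathbb S$ guarantees an i-minimizer of order two for all such data if and only if $\Sigma$ is rigid. The least size of such a set is $\lceil k(n+1)/2\rceil$.*

(b) *It does so for all such data with bounded quotients at $x^0$ if and only if $\Sigma$ is elliptic. The least size of such a set is $n+k-1$.*
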